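\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ham}{d_{\rm Ham}}
\newcommand{\op}{{\rm op}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Square-Root Law for the Price of Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coupling, packing and fingerprinting arguments show that differential privacy increases the sample complexity of particular estimation tasks. We determine, up to logarithmic factors, how large the increase can be for an arbitrary model and an arbitrary parameter. Suppose that each record has $d$ bits and that a parameter can be estimated with risk $\alpha$ from $m$ samples. Then it can be estimated to error $3\alpha$ under $(\eps,\delta)$-differential privacy from $\widetilde O(m\sqrt d/\eps)$ samples. Existing general reductions give $m^{3/2}\sqrt d/\eps$, or pay polynomially in the dimension of the parameter.

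The result covers total variation and Hellinger distance, every $\ell_p$ norm, and the operator norm. It extends to infinite domains, with $d$ replaced by the R\'enyi radius of the model. A lower bound of $\Omega(m\sqrt d/\eps)$ holds for every $m$ and $d$. The main technical step is an aggregation method in which each noisy release is used to lower the sensitivity of the next.
\end{abstract}

\section{Introduction}

A basic question in private statistics is how many more samples an estimation task needs once privacy is required. We call the ratio of the private and non-private sample complexities the \emph{price of privacy}.

General methods bound this price from below. Acharya, Sun and Zhang~\cite{ASZ21} developed private forms of the methods of Le Cam, Fano and Assouad, and used them to settle several distribution estimation problems. Fingerprinting~\cite{BUV18} shows that the price can be as large as $\sqrt d/\eps$ when records have $d$ bits.

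Sharp upper bounds have mostly been proved one problem at a time. They use properties such as linearity, convexity or robustness of a good non-private estimator. A general estimator has none of these. It may need all of its $m$ samples before it says anything useful, and one sample may change its output completely. We show that the price of privacy is nevertheless at most $\widetilde O(\sqrt d/\eps)$ for the standard loss functions. The fingerprinting gap is therefore essentially the largest possible.

\medskip
\noindent\textit{Differential privacy}~\cite{DMNS06}.
For distributions $P,P'$, write $P\approx_{\eps,\delta}P'$ if $P(E)\le e^\eps P'(E)+\delta$ and $P'(E)\le e^\eps P(E)+\delta$ for every event $E$. An algorithm $\mathcal A$ on $\cX^n$ is $(\eps,\delta)$-DP if $\mathcal A(x)\approx_{\eps,\delta}\mathcal A(x')$ whenever the Hamming distance $\ham(x,x')$ is at most one. It is $\rho$-zCDP~\cite{BS16} if, for all such pairs and all $a>1$, the R\'enyi divergence of order $a$ between the two output laws is at most $a\rho$. All our privacy guarantees hold for every dataset, whether or not it comes from the model.

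\medskip
\noindent\textbf{Setting.}
A \emph{model} is a set $\cQ$ of distributions on a standard Borel space $\cX$. A \emph{parameter} is any map $\theta:\cQ\to\Theta$, and the \emph{loss} $\ell$ is a separable pseudo-metric on $\Theta$. Estimators are measurable and may be randomized. The risk of $\hat\theta:\cX^m\to\Theta$ is
\[
\sup_{q\in\cQ}\ \E_{X\sim q^m}\,\ell\big(\hat\theta(X),\theta(q)\big).
\]
Let $S(\cQ,\ell,\alpha)$ be the least sample size at which risk $\alpha$ is attained. Let $S(\cQ,\ell,\alpha,\eps,\delta)$ be the same quantity for $(\eps,\delta)$-DP estimators.

\medskip
\noindent\textit{Radius of a model.}
For $d\ge1$, we say that $\cQ$ has \emph{radius at most $d$} if there is a probability measure $\nu$ such that every $q\in\cQ$ has a density with respect to $\nu$ and
\begin{equation}\label{eq:radius}
\int \Big(\frac{{\rm d}q}{{\rm d}\nu}\Big)^2\,{\rm d}\nu\le e^{d}.
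\end{equation}
In other words, the R\'enyi divergence of order two between $q$ and $\nu$ is at most $d$. On a finite domain, the uniform $\nu$ shows that \eqref{eq:radius} always holds with $d=\ln|\cX|$.

Throughout, $\eps,\rho\in(0,1]$ and $\delta,\beta\in(0,0.1]$. The notation $\widetilde O$ hides a fixed power of the logarithms of $m,d,1/\delta,1/\beta$, and of $D,1/\gamma,1/\eta$ where these parameters appear.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:results} contains the statements, their applications and a comparison with earlier work. Section~\ref{sec:param} derives the square-root law from a theorem on estimating the mean of a statistic. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:proofs} proves the two technical theorems, and Section~\ref{sec:aux} proves two auxiliary lemmas.

\section{Results}\label{sec:results}

We start from the sample-and-aggregate framework~\cite{NRS07}. Split the data into $K$ groups of $M$ records, compute a vector in the unit ball from each group, and release the average with Gaussian noise. The noise has variance about $1/K^2$ in each direction. A group can produce $e^{Md}$ different vectors, where $d=\ln|\cX|$. Removing the noise by projection therefore requires $K\approx\sqrt{Md}$.

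\medskip
\noindent\textit{An observation.}
A release that is too noisy for the public can still be useful to a group. Only about $e^{rd}$ datasets lie within distance $r$ of the group's data. Roughly speaking, a release with variance $1/(rd)$ thus lets the group correct the effect of any $r$ changed records. The corrected vector can be chosen with squared sensitivity $1/r$. The average of the corrected vectors can then be released with variance $1/(rK^2)$.

If $K^2\gg d$, the new release is sharper than the old one, and we can double $r$. After about $\log M$ rounds the public can remove the noise without any data.

\subsection{The square-root law}

A loss has \emph{negative type} if $\sum_{i,j}c_ic_j\ell(a_i,a_j)\le0$ whenever $\sum_ic_i=0$. Examples are the $L_p$ distances for $1\le p\le2$~\cite{Sch38}, and hence total variation, Hellinger and Hamming distance. A norm on $\R^D$ is \emph{monotone} if $|u_j|\le|v_j|$ for all $j$ implies $\|u\|\le\|v\|$. Every $\ell_p$ norm, $1\le p\le\infty$, is monotone.

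\begin{theorem}[Square-root law]\label{thm:main}
Let $\cQ$ have radius at most $d$, and suppose that an estimator with $m$ samples has risk at most $\alpha>0$. Assume that $\ell$ is one of the following:
\begin{enumerate}
\item[(a)] a loss of negative type;
\item[(b)] the operator norm distance on $\Theta=\R^{D\times D}$;
\item[(c)] the distance of a monotone norm on $\Theta=\R^D$.
\end{enumerate}
Then there is an $(\eps,\delta)$-DP estimator with
\[
n=\widetilde O\Big(\frac{m\sqrt d}{\eps}\Big)
\]
samples whose loss is at most $3\alpha$ with probability at least $1-\beta$, for every $q\in\cQ$.

For Hilbert norms, the $\ell_\infty$ norm and the operator norm, $3\alpha$ can be replaced by $(1+\eta)\alpha$ for any $\eta\in(0,1/2]$, at the cost of a factor $\eta^{-3}$ in $n$. If $\cX$ is finite, all these statements also hold under $\rho$-zCDP, with $\sqrt{\ln|\cX|/\rho}$ in place of $\sqrt d/\eps$.
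\end{theorem}

In case (a) the bound does not involve the dimension of the parameter, which may be infinite. In cases (b) and (c) it is polylogarithmic in $D$. For a loss of negative type that is bounded by one, such as total variation, taking $\beta=\min\{\alpha,0.1\}$ gives
\[
S(\cQ,\ell,4\alpha,\eps,\delta)\le\widetilde O\big(\sqrt d/\eps\big)\cdot S(\cQ,\ell,\alpha).
\]

The next theorem is a variant of the standard fingerprinting bound. It shows that the factor $\sqrt d/\eps$ is needed at every sample size.

\begin{theorem}[Tightness]\label{thm:lower}
For all integers $m,d\ge1$ there are a model of radius at most $d$ on $2^d+1$ symbols and a parameter with Euclidean loss, such that $S(\cQ,\ell,\alpha)\le\lceil2m/\alpha^2\rceil$ for all $\alpha>0$. Every $(\eps,\delta)$-DP estimator whose loss is at most $1/4$ with probability at least $0.95$ on this model needs
\[
n=\Omega\Big(m\cdot\min\Big\{\frac{\sqrt d}{\eps},\frac1\delta\Big\}\Big).
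\]
\end{theorem}

\noindent\textbf{Remark.}
The R\'enyi divergence in \eqref{eq:radius} cannot be replaced by KL divergence. Every distribution in the model of Theorem~\ref{thm:lower} is within KL divergence $d/m$ of a fixed measure. For $m=d$ this is a constant, while the price of privacy is $\Omega(\sqrt m/\eps)$ when $\delta\le\eps/\sqrt m$.

\medskip
\noindent\textbf{Remark.}
Our estimators are not computationally efficient, and we have not optimized the logarithmic factors. We do not know whether Theorem~\ref{thm:main} holds for every pseudo-metric.

\subsection{DP estimation of arbitrary statistics}

Theorem~\ref{thm:main} rests on the following result. It assumes nothing about the sensitivity of the statistic $\phi$.

\begin{theorem}[DP mean of a statistic]\label{thm:mean}
Let $\phi$ be a measurable map from $\cX^m$ to the unit ball of a separable Hilbert space. Put $\mu_q=\E_{X\sim q^m}\phi(X)$, and let $\gamma\in(0,0.1]$. In each case below, there is an estimator that is within $\gamma$ of $\mu_q$ with probability at least $1-\beta$, for every $q\in\cQ$.
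\begin{enumerate}
\item[(a)] If $\cX$ is finite, the estimator is $\rho$-zCDP and, with $\Lambda=\ln(m/\gamma)$, uses
\[
n=O\Big(\frac{m\sqrt{\ln|\cX|+\Lambda}}{\gamma^3\sqrt\rho}\,\Lambda^2\ln\frac1\beta\Big).
\]
\item[(b)] If $\cQ$ has radius at most $d$, the estimator is $(\eps,\delta)$-DP and, with $\Lambda_1=\ln\frac{md}{\gamma\delta}$, uses
\[
n=O\Big(\frac{m\sqrt d}{\gamma^3\eps}\,\Lambda_1^5\ln\frac1\beta\Big).
\]
\end{enumerate}
\end{theorem}

\subsection{DP aggregation}

Both parts of Theorem~\ref{thm:mean} come from a statement about fixed datasets, which makes the observation above precise.

\begin{theorem}[DP aggregation]\label{thm:agg}
Let $\Sigma$ be a finite alphabet with $|\Sigma|\ge2$. Let $f_1,\dots,f_K$ be arbitrary maps from $\Sigma^M$ to the unit ball of a Euclidean space. For $\gamma\in(0,1]$ put
\[
\kappa=\ln(M|\Sigma|)+2,\qquad L=\lceil\log_2(2M/\gamma^2)\rceil .
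\]
There is a $\frac{16\kappa L^2}{\gamma^2K^2}$-zCDP algorithm on $\Sigma^{KM}$ with the following property. For every input $(z_1,\dots,z_K)\in(\Sigma^M)^K$ and every vector $\mu$, its output $w$ satisfies
\[
\E\|w-\mu\|^2\le\frac{4L}{K}\sum_{k=1}^K\|f_k(z_k)-\mu\|^2+4\gamma^2 .
\]
\end{theorem}

Here privacy protects one symbol, whereas sample-and-aggregate protects a whole group. This difference is what allows $K$ to depend only polylogarithmically on $M$.

\subsection{Applications}

To apply Theorem~\ref{thm:main}, one only has to bound the radius. Table~\ref{tab} lists some examples. Each row holds for every submodel and every parameter of it.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Model}&\textbf{Radius}&\textbf{Price of privacy}\\\hline
all distributions on $\{0,1\}^p$&$p$&$\widetilde O(\sqrt p/\eps)$\\\hline
densities at most $B$ with respect to a known $\nu$&$1+\ln B$&$\widetilde O(\sqrt{1+\ln B}/\eps)$\\\hline
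binary labels with a known feature distribution&$1$&$\widetilde O(1/\eps)$\\\hline
mixtures of Gaussians $N(u,I)$ with $\|u\|_2\le R$&$1+R^2$&$\widetilde O((1+R)/\eps)$\\\hline
\end{tabular}
\caption{Upper bounds from Theorem~\ref{thm:main}, with error $3\alpha$ in place of risk $\alpha$.}\label{tab}
\end{table}

\noindent\textit{Models with bounded densities.}
If ${\rm d}q/{\rm d}\nu\le B$, the integral in \eqref{eq:radius} is at most $B$. For constant $B$, privacy thus costs only $1/\eps$ and logarithms. This holds on any domain, without smoothness assumptions, and for nonlinear functionals. Binary labels with a known feature distribution are the case $B=2$.

\medskip
\noindent\textit{Gaussian mixtures.}
For $\nu=N(0,I)$, the integral in \eqref{eq:radius} equals $\E e^{\ip u{u'}}\le e^{R^2}$, where $u,u'$ are independent draws from the mixing law. The radius depends neither on the number of components nor on the ambient dimension.

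\medskip
\noindent\textit{Graphical models.}
An Ising model of bounded width on $p$ variables can be learned to constant $\ell_\infty$ error from $O(\log p)$ samples~\cite{KM17}. Theorem~\ref{thm:main} gives $\widetilde O(\sqrt p/\eps)$ private samples, which recovers the rate of~\cite{ZKKW20} up to logarithms. The same price holds with hidden variables or interactions of any order.

\medskip
\noindent\textit{Many tests.}
Consider $D$ arbitrary hypothesis tests, fixed in advance, each using $m$ samples. By Lemma~\ref{lem:op} below, all their acceptance probabilities can be released to within $0.1$ from $\widetilde O(m\sqrt d/\eps)$ samples.

\subsection{Related and prior work}

\subsubsection{General reductions to non-private estimation}

\noindent\textit{Sample and aggregate.}
The framework of~\cite{NRS07,Smi11} applies to any estimator. With the usual aggregators, its overhead is polynomial in the dimension of the parameter. The transformations of~\cite{HKMN23,AUZ23} also pay for this dimension, and they need a robust estimator.

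\smallskip
\noindent\textit{Linear queries.}
For $m=1$ on a finite domain, the factor $\sqrt{\ln|\cX|}$ is achieved by private multiplicative weights~\cite{HR10} and by the projection mechanism~\cite{NTZ13}. It is optimal there~\cite{BUV18,LT24}. Bounded-density versions appear in~\cite{HR10,HRS20}.

One can reach arbitrary statistics by treating $m$ records as one, as Feldman and Steinke~\cite{FS17} do for adaptive data analysis. The universe then becomes $\cX^m$, and the sample size becomes $m^{3/2}\sqrt{\ln|\cX|}/\eps$. This is the closest earlier bound that we know. Theorem~\ref{thm:mean} replaces its extra factor $\sqrt m$ by logarithms and removes the need for a finite domain.

\smallskip
\noindent\textit{Distribution learning.}
Afzali et al.~\cite{AAB26} recently proved that every class learnable in total variation is privately learnable. Their reduction needs no bound on the radius. It concerns the case $\theta(q)=q$ and calls the learner at accuracy of order $1/m$, so its overhead is typically polynomial in $m$. For general parameters, Theorem~\ref{thm:lower} shows that the radius cannot be dropped.

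\subsubsection{Lower bounds}

The coupling bounds of~\cite{ASZ21} give the exact rate for discrete distribution estimation, where the price is below our worst-case bound. Our proof of Theorem~\ref{thm:lower} follows the fingerprinting arguments of~\cite{BSU17,KLSU19}. A rare informative record, as in our construction, is also used in~\cite{BKMS24}.

\subsubsection{Origins of the techniques}

The last step of our aggregator is the projection mechanism of~\cite{NTZ13}. A different multiscale use of projections, for linear queries, appears in~\cite{BBNS19}. Penalizing Hamming distance to the data comes from inverse sensitivity mechanisms~\cite{AD20}, and the square-root stability that we obtain is akin to Minty's extension theorem~\cite{Min70}. The new ingredient is the iteration in which each release lowers the sensitivity of the next.

For infinite domains we hide each record among decoys, in the spirit of soft covering~\cite{Cuf13}. We then pass from typical to all datasets by the deletion-based form of propose-test-release~\cite{DL09} found in~\cite{KL23,GKK23}. The reduction for the operator norm is a boosting argument in the spirit of~\cite{DRV10}, with the potential function of~\cite{Nes07}.

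\section{$(\eps,\delta)$-DP parameter estimation}\label{sec:param}

We now deduce Theorem~\ref{thm:main} from Theorem~\ref{thm:mean}. Write $\theta$ for $\theta(q)$ and $\hat\theta$ for the given estimator. When a statistic is defined through a randomized $\hat\theta$, we average it over the coins of $\hat\theta$. This preserves its mean and its norm bound.

Each call to Theorem~\ref{thm:mean} uses a new batch of records, and its statistic may depend on earlier outputs. A changed record affects one call, and everything after that call is post-processing. The whole procedure therefore has the privacy guarantee of a single call, under either notion of privacy.

Each batch is independent of the earlier outputs, so the accuracy guarantees hold conditionally on them. We divide $\beta$ equally among the calls and argue on the event that all of them succeed.

\subsection{Losses of negative type}\label{sec:neg}

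Let $\tau=10\alpha$. By Schoenberg's theorem~\cite{Sch38}, $e^{-\ell/\tau}$ is a positive semidefinite kernel. Hence there is a continuous map $\Psi$ from $\Theta$ to the unit sphere of a separable Hilbert space with $\ip{\Psi(a)}{\Psi(b)}=e^{-\ell(a,b)/\tau}$.

The function $\ell_\tau=\tau(1-e^{-\ell/\tau})$ is at most $\ell$. It is a pseudo-metric, being an increasing concave transform of $\ell$ that vanishes at zero. For $\phi=\Psi(\hat\theta)$ define
\[
F(a):=\E\,\ell_\tau(\hat\theta,a)=\tau\big(1-\ip{\mu_q}{\Psi(a)}\big),
\]
and note that $F(\theta)\le\alpha$.

Theorem~\ref{thm:mean} with $\gamma=1/50$ gives an estimate of $\mu_q$. Substituting it for $\mu_q$ gives a function $\hat F$ with $\sup_a|\hat F(a)-F(a)|\le\alpha/5$. Output the first point $\hat a$ of a fixed dense sequence with $\hat F(\hat a)\le\inf\hat F+\alpha/10$. Then $F(\hat a)\le F(\theta)+\alpha/2$, and the triangle inequality gives
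\[
\ell_\tau(\hat a,\theta)\le F(\hat a)+F(\theta)\le2.5\alpha .
\]
Therefore $\ell(\hat a,\theta)\le10\alpha\ln(4/3)<3\alpha$. This proves case (a).

\subsection{The operator norm}\label{sec:op}

We first extend Theorem~\ref{thm:mean} to the operator norm. Below, $\|\cdot\|_F$ and $\|\cdot\|_\tr$ are the Frobenius and trace norms.

\begin{lemma}\label{lem:op}
Let $\cQ$ have radius at most $d$, let $\gamma\in(0,1]$, and let $\phi:\cX^m\to\R^{D\times D}$ satisfy $\|\phi\|_\op\le1$. There is an $(\eps,\delta)$-DP estimator with $\widetilde O(m\sqrt d/(\gamma^3\eps))$ samples that is within $\gamma$ of $\mu_q$ in operator norm with probability at least $1-\beta$. The same holds for vectors in $\ell_\infty^D$, and under zCDP when $\cX$ is finite.
\end{lemma}

\begin{proof}
The $\ell_\infty$ case follows by using diagonal matrices and reading off the diagonal of the output. Replacing $\phi$ by $\left(\begin{smallmatrix}0&\phi\\\phi^\top&0\end{smallmatrix}\right)$ and doubling $D$, we may assume that $\phi$ is symmetric.

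\smallskip
\noindent\textit{The potential.}
Let $\sigma=\gamma/(4\ln 2D)$. For symmetric $A$ put $Z(A)=\tr(e^{A/\sigma}+e^{-A/\sigma})$ and
\[
G(A)=\sigma\ln Z(A),\qquad \Gamma(A)=\frac{{\rm diag}(e^{A/\sigma},e^{-A/\sigma})}{Z(A)} .
\]
Then $\|A\|_\op\le G(A)\le\|A\|_\op+\gamma/4$. The gradient $\nabla G(A)$ is the first block of $\Gamma(A)$ minus the second. In particular $G$ is $1$-Lipschitz in operator norm.

The function $A\mapsto\ln\tr\, e^A$ is convex, and its second derivative in a direction $B$ is at most $\|B\|_\op^2$~\cite{Nes07}. Hence
\begin{align}
G(A+B)&\le G(A)+\ip{\nabla G(A)}B+\|B\|_\op^2/(2\sigma),\label{eq:smooth}\\
\|\Gamma(A+B)-\Gamma(A)\|_\tr&\le\|B\|_\op/\sigma.\label{eq:lip}
\end{align}
Convexity also gives $\ip{\nabla G(A)}A\ge G(A)-G(0)\ge\|A\|_\op-\gamma/4$. Thus
\begin{equation}\label{eq:grad}
\|A\|_\op\ge\gamma/2\quad\Longrightarrow\quad\|\nabla G(A)\|_\tr\ge1/2 .
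\end{equation}

\noindent\textit{Estimating the gradient.}
Let $\bar\phi$ be the average of $\phi$ over $b$ disjoint blocks of $m$ records. Symmetrization and the matrix Rademacher inequality~\cite[Theorem 4.1.1]{Tro15} give $\E\|\bar\phi-\mu_q\|_\op\le2\sqrt{2\ln(2D)/b}$. Choose $b=O(\gamma^{-2}\ln^3 2D)$ so that this is at most $\sigma/1024$.

Let $Y$ be the current symmetric estimate, initially zero, and let $A=\mu_q-Y$. The statistic $\psi=\Gamma(\bar\phi-Y)^{1/2}$ takes values in the Frobenius unit sphere of the symmetric block-diagonal matrices. The Powers--St{\o}rmer inequality~\cite{PS70} states that $\|P^{1/2}-P'^{1/2}\|_F^2\le\|P-P'\|_\tr$ for positive semidefinite $P,P'$. With \eqref{eq:lip} and Jensen's inequality, it gives
\[
\|\E\psi-\Gamma(A)^{1/2}\|_F\le1/32 .
\]
Estimate $\E\psi$ to within $1/32$ by Theorem~\ref{thm:mean}, and project the estimate onto the unit ball to obtain $Q$. Then
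\[
\|Q^2-\Gamma(A)\|_\tr\le2\|Q-\Gamma(A)^{1/2}\|_F\le1/8 .
\]
The difference of the two blocks of $Q^2$ is therefore within $1/8$ of $\nabla G(A)$ in trace norm. Let $U$ be the matrix sign of this difference. Then $\|U\|_\op\le1$ and $\ip{\nabla G(A)}U\ge\|\nabla G(A)\|_\tr-1/4$.

\smallskip
\noindent\textit{Descent.}
Replace $Y$ by $Y+\sigma U/4$. If $\|A\|_\op\ge\gamma/2$, then \eqref{eq:smooth} and \eqref{eq:grad} show that $G(\mu_q-Y)$ decreases by at least $\sigma/16-\sigma/32=\sigma/32$. Otherwise its new value is at most $3\gamma/4+\sigma/4\le\gamma$.

The initial value is at most $1+\gamma/4$. After $\lceil32/\sigma\rceil$ steps we thus have $\|\mu_q-Y\|_\op\le\gamma$. We made $O(\gamma^{-1}\ln 2D)$ calls at constant accuracy, each for a statistic of $bm$ records. This gives the stated sample size.
\end{proof}

\noindent\textbf{Refining an estimate.}
The following step works for any norm. Suppose that we know $a$ with $\|a-\theta\|\le R$. Define $\theta'=\hat\theta$ if $\|\hat\theta-a\|\le2R$, and $\theta'=a$ otherwise. In the second case $\|\hat\theta-\theta\|>R$. So $\|\theta'-\theta\|\le\|\hat\theta-\theta\|$ always, and $\|\E\theta'-\theta\|\le\alpha$.

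The statistic $(\theta'-a)/(2R)$ has norm at most one. Estimating its mean to within $\gamma$ yields a new estimate $a'$ with
\begin{equation}\label{eq:refine}
\|a'-\theta\|\le\alpha+2\gamma R .
\end{equation}

\noindent\textbf{Proof of case (b).}
The Frobenius risk of $\hat\theta$ is at most $\alpha\sqrt D$. Case (a) therefore gives an initial estimate with $R=3\alpha\sqrt D$. Apply \eqref{eq:refine} repeatedly, using Lemma~\ref{lem:op} with $\gamma=1/4$. After $t$ steps the error is at most $2\alpha+2^{-t}\cdot3\alpha\sqrt D$. This is at most $3\alpha$ for some $t=O(\ln 2D)$. The same argument applies to $\ell_\infty$.

One further step with $R=3\alpha$ and $\gamma=\eta/6$ gives error $(1+\eta)\alpha$. For Hilbert norms, the same step follows case (a) and uses Theorem~\ref{thm:mean} directly.

\subsection{Monotone norms}

Rescale the coordinates so that the standard basis vectors have norm one. Then $\|u\|_\infty\le\|u\|\le D\|u\|_\infty$. By Section~\ref{sec:op}, we can find $a$ with $\|a-\theta\|_\infty\le3\alpha$.

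Clip each $\hat\theta_j$ to $[a_j-3\alpha,a_j+3\alpha]$, which contains $\theta_j$. Then round it to the nearest of $30D+1$ equally spaced points of this interval. The resulting estimator $\theta'$ satisfies $\E\|\theta'-\theta\|\le1.1\alpha$.

By Lemma~\ref{lem:op}, we can estimate $\Pr(\theta'_j\le t)$ to within $0.1$ for all $j$ and all grid points $t$. Let $\hat a_j$ be the least grid point whose estimate is at least $1/2$, or the largest grid point if there is none. Then
\[
\Pr(\theta'_j\le\hat a_j)\ge0.4\quad\text{and}\quad\Pr(\theta'_j\ge\hat a_j)\ge0.4 .
\]
Whichever side of $\hat a_j$ contains $\theta_j$, it follows that $|\hat a_j-\theta_j|\le2.5\,\E|\theta'_j-\theta_j|$. Monotonicity and convexity of the norm now give
\[
\|\hat a-\theta\|\le2.5\,\E\|\theta'-\theta\|<3\alpha .
\]
This proves case (c) and completes the proof of Theorem~\ref{thm:main}. \qed

\section{$(\eps,\delta)$-DP lower bound}\label{sec:lower}

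We prove Theorem~\ref{thm:lower}. Let $\cX=\{\pm1\}^d\cup\{*\}$. For $\theta\in[-1,1]^d$, a record equals $*$ with probability $1-1/m$. Otherwise it is drawn from the product distribution on $\{\pm1\}^d$ with mean $\theta$. The loss is $\|\hat\theta-\theta\|_2/\sqrt d$.

Take $\nu$ to be the distribution with $\theta=0$. All likelihood ratios are at most $2^d$, and they equal one at $*$. So the radius is at most $d$, and the KL divergence from $\nu$ is at most $d/m$.

\medskip
\noindent\textbf{Upper bound without privacy.}
Let $I$ be the set of positions of the records other than $*$. Output the average of these records, or zero if $I$ is empty. The mean squared loss is at most $\E[2/(|I|+1)]\le2m/(n+1)$.

\medskip
\noindent\textbf{Lower bound.}
We may assume that $\hat\theta\in[-1,1]^d$. The accuracy assumption then gives
\begin{equation}\label{eq:mse}
\E\|\hat\theta-\theta\|_2^2\le(1/16+4\cdot0.05)\,d<4d/15 .
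\end{equation}
Draw $\theta$ uniformly, and put $Z_i=\ip{\hat\theta(X)-\theta}{X_i-\theta}$ for $i\in I$.

Condition on $I$, fix a coordinate $j$, and let $h(t)=\E[\hat\theta_j\mid\theta_j=t]$. Differentiating the likelihood gives
\[
\E\Big[(\hat\theta_j-t)\sum_{i\in I}(X_{ij}-t)\ \Big|\ \theta_j=t\Big]=(1-t^2)h'(t).
\]
By integration by parts, the average of the right side over $t$ is $2\E[\theta_j\hat\theta_j]$. Since $\E\theta_j^2=1/3$, this is at least $1/3-\E(\hat\theta_j-\theta_j)^2$. Summing over $j$, averaging over $I$ and using \eqref{eq:mse}, we get
\begin{equation}\label{eq:score}
\E\sum_{i\in I}Z_i\ge d/15 .
\end{equation}

Condition on $I$ again. Define $Z_i'$ like $Z_i$, except that the estimator receives $*$ in place of $X_i$. Then $\E Z_i'=0$ and $\E Z_i'^2\le4d$. The positive and negative parts of $Z_i'$ therefore have the same mean, which is at most $\sqrt d$.

Both $Z_i$ and $Z'_i$ lie in $[-4d,4d]$. Integrating the privacy inequality over their tails gives
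\[
\E(Z_i)_+\le e^\eps\,\E(Z_i')_++4d\delta,\qquad
\E(Z_i)_-\ge e^{-\eps}\,\E(Z_i')_--4d\delta .
\]
Hence $\E Z_i\le3\eps\sqrt d+8d\delta$. As $\E|I|=n/m$, inequality \eqref{eq:score} yields
\[
\frac nm\big(3\eps\sqrt d+8d\delta\big)\ge\frac d{15},
\]
which proves the theorem. \qed

\section{Proof of theorems}\label{sec:proofs}

We use three facts about zCDP from~\cite{BS16}.
\begin{itemize}
\item Adding $N(0,s^2I)$ to a function of $\ell_2$ sensitivity $\Delta$ is $\frac{\Delta^2}{2s^2}$-zCDP.
\item The parameters add under adaptive composition.
\item If $\mathcal A$ is $\rho$-zCDP and $\ham(x,x')\le t$, then for all $\eta\in(0,1)$,
\begin{equation}\label{eq:group}
\mathcal A(x)\approx_{\eps',\eta}\mathcal A(x')\quad\text{with}\quad\eps'=t^2\rho+2t\sqrt{\rho\ln(1/\eta)} .
\end{equation}
\end{itemize}

\subsection{Proof of DP aggregation (Theorem~\ref{thm:agg})}

The size of the alphabet enters the iteration through the following lemma, proved in Section~\ref{sec:aux}.

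\begin{lemma}\label{lem:max}
Let $f$ map $\Sigma^M$ to the unit ball, let $z\in\Sigma^M$, and let $g$ be a standard Gaussian vector. Then
\[
W(f,z,g):=\max_{z'\ne z}\frac{\ip g{f(z')-f(z)}_+^2}{\ham(z,z')}
\quad\text{satisfies}\quad \E\,W(f,z,g)\le8\kappa .
\]
\end{lemma}

\noindent\textbf{The correction map.}
Let $\lambda=8\kappa L/\gamma^2$. For a distribution $p$ on $\Sigma^M$, write
\[
f(p)=\E_{z'\sim p}f(z'),\qquad c_z(p)=\E_{z'\sim p}\,\ham(z,z').
\]
Given a vector $y$ and a noise level $s>0$, let $p$ minimize
\[
J_z(p)=\|f(p)-y\|^2+\lambda s^2c_z(p),
\]
and define $C_f(z,y,s)=f(p)$.

Both $f(p)$ and $c_z(p)$ are linear in $p$. Expanding the square and using first-order optimality, we get for every distribution $p'$,
\begin{equation}\label{eq:strong}
J_z(p')\ge J_z(p)+\|f(p')-f(p)\|^2 .
\end{equation}
In particular, $C_f$ does not depend on the choice of minimizer.

\begin{lemma}\label{lem:corr}
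The correction map has the following properties.
\begin{enumerate}
\item[(a)] If $\ham(z,\tilde z)\le1$, then $\|C_f(z,y,s)-C_f(\tilde z,y,s)\|^2\le\lambda s^2$ for every $y$.
\item[(b)] For all vectors $a,g,\mu$,
\[
\|C_f(z,a+sg,s)-\mu\|^2\le\|a-\mu\|^2+\|f(z)-\mu\|^2+W(f,z,g)/\lambda .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $p$ and $\tilde p$ be the two minimizers. Apply \eqref{eq:strong} to each, with the other as $p'$, and add. The squared distances to $y$ cancel, leaving
\[
2\|f(p)-f(\tilde p)\|^2\le\lambda s^2\big(c_z(\tilde p)-c_{\tilde z}(\tilde p)+c_{\tilde z}(p)-c_z(p)\big)\le2\lambda s^2 .
\]

(b) Let $y=a+sg$, let $p$ be the minimizer, and put $v=f(p)$ and $u=f(z)$. When $p'$ is the point mass at $z$, inequality \eqref{eq:strong} reads $2\ip{v-y}{v-u}\le-\lambda s^2c_z(p)$. Hence
\[
2\ip{v-a}{v-u}\le\E_{z'\sim p}\big[2s\ip g{f(z')-u}-\lambda s^2\ham(z,z')\big]\le\frac{W(f,z,g)}\lambda .
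\]
In the last step, the term $z'=z$ is zero. For the other terms we used $2sA-\lambda s^2r\le A_+^2/(\lambda r)$, valid for $r>0$.

On the other hand,
\begin{align*}
2\ip{v-a}{v-u}&=\|v-\mu\|^2-\|a-\mu\|^2+\|v-a\|^2-2\ip{v-a}{u-\mu}\\
&\ge\|v-\mu\|^2-\|a-\mu\|^2-\|u-\mu\|^2 .
\end{align*}
Combining the two bounds proves (b).
\end{proof}

The coefficient of $\|a-\mu\|^2$ in (b) is exactly one. Errors will therefore add over the rounds instead of multiplying.

\medskip
\noindent\textbf{The algorithm.}
Let $s_j^2=2^{1-j}/\lambda$, and let $g_0,\dots,g_L$ be independent standard Gaussian vectors. For $j=0,\dots,L$, compute $Y_j=a_j+s_jg_j$, where
\[
a_0=\frac1K\sum_{k=1}^Kf_k(z_k),\qquad
a_j=\frac1K\sum_{k=1}^KC_{f_k}(z_k,Y_{j-1},s_{j-1})\quad(j\ge1).
\]
Output the Euclidean projection $w$ of $Y_L$ onto the convex set
\[
\mathcal C=\frac1K\sum_{k=1}^K{\rm conv}\,f_k(\Sigma^M).
\]
This set does not depend on the input.

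\medskip
\noindent\textbf{Privacy.}
A changed symbol belongs to one group. So $a_0$ has squared sensitivity at most $4/K^2=2\lambda s_0^2/K^2$. For $j\ge1$, fix the earlier releases. By Lemma~\ref{lem:corr}(a), $a_j$ has squared sensitivity at most $\lambda s_{j-1}^2/K^2=2\lambda s_j^2/K^2$.

Each release is thus $\lambda/K^2$-zCDP. The total is
\[
\frac{(L+1)\lambda}{K^2}\le\frac{16\kappa L^2}{\gamma^2K^2},
\]
and $w$ is a post-processing of $Y_L$.

\medskip
\noindent\textbf{Accuracy.}
Let $V=\frac1K\sum_k\|f_k(z_k)-\mu\|^2$. By convexity, $\|a_0-\mu\|^2\le V$. Convexity, Lemma~\ref{lem:corr}(b) and Lemma~\ref{lem:max} give
\[
\E\|a_j-\mu\|^2\le\E\|a_{j-1}-\mu\|^2+V+8\kappa/\lambda .
\]
Therefore $\E\|a_L-\mu\|^2\le(L+1)V+\gamma^2$.

Since $a_L\in\mathcal C$, the projection satisfies $\|w-a_L\|^2\le s_L\ip{g_L}{w-a_L}$. The vector $g_L$ is independent of $a_L$. The standard bound on a maximum of Gaussians then gives
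\[
\E\|w-a_L\|^2\le\frac{s_L}K\sum_{k=1}^K\E\max_{z\in\Sigma^M}\ip{g_L}{f_k(z)}
\le s_L\sqrt{2M\kappa}=\gamma\sqrt{\frac{2^{-L}M}{2L}}\le\gamma^2 .
\]
Hence $\E\|w-\mu\|^2\le2(L+1)V+4\gamma^2\le4LV+4\gamma^2$. \qed

\subsection{Proof of Theorem~\ref{thm:mean} for finite domains}\label{sec:finite}

In both parts of the theorem, it suffices to obtain error $\gamma'=O(\gamma)$ with probability at least $3/4$. Indeed, repeat such an estimator on $O(\ln(1/\beta))$ disjoint batches. With probability at least $1-\beta$, more than half of the outputs are within $\gamma'$ of $\mu_q$. Select an output that is within $2\gamma'$ of more than half of the outputs. It is within $3\gamma'$ of $\mu_q$, and we rescale $\gamma$ by a constant.

Let $b$ be the least positive integer with $b\ge L/\gamma^2$, where $L=\lceil\log_2(2bm/\gamma^2)\rceil$. Then $L=O(\Lambda)$ and $b=O(\Lambda/\gamma^2)$. Set $M=bm$, and let $f$ be the function on $\cX^M$ that averages $\phi$ over $b$ consecutive blocks. Under $q^M$,
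\[
\E\|f-\mu_q\|^2\le1/b\le\gamma^2/L .
\]

The range of $f$ spans a finite-dimensional space. Apply Theorem~\ref{thm:agg} with $\Sigma=\cX$, every $f_k$ equal to $f$, and $K=\lceil4L\sqrt{\kappa/\rho}/\gamma\rceil$. The algorithm is $\rho$-zCDP and $\E\|w-\mu_q\|^2\le8\gamma^2$. By Markov's inequality,
\begin{equation}\label{eq:acc}
\Pr\big(\|w-\mu_q\|>8\gamma\big)\le1/8 .
\end{equation}
The sample size is $Kbm$, and $\kappa=O(\ln|\cX|+\Lambda)$. This proves part (a). \qed

\subsection{Proof of Theorem~\ref{thm:mean} for general domains}

We hide each record in a list of $N$ draws from $\nu$ and treat its position in the list as a symbol of $[N]$. Theorem~\ref{thm:agg} protects these positions. The lists still contain the records, but on typical data one entry of a long list has little effect on the output. A private test then rejects datasets on which this fails.

\medskip
\noindent\textbf{A finite set of outputs.}
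The next lemma follows from Fano's inequality and is proved in Section~\ref{sec:aux}.

\begin{lemma}\label{lem:net}
There is a finite set $\cN$ such that every $\mu_q$, $q\in\cQ$, is within $\gamma$ of $\cN$, and
\[
\ln|\cN|\le h:=2\big(\lceil8/\gamma^2\rceil md+\ln2\big).
\]
\end{lemma}

Let $\Pi$ be the orthogonal projection onto the span of $\cN$. Take $b,L,M,f$ as in Section~\ref{sec:finite}, with $\Pi\phi$ in place of $\phi$. For a large absolute constant $C$, set
\[
r=\lceil2\ln(1/\delta)\rceil,\quad t=2r+1,\quad\eta=\delta/30,\quad
K=\lceil C\sqrt d\,\Lambda_1^4/\gamma\rceil,\quad n=KM,
\]
\[
N=\big\lceil e^dh\,\big(100\,t\,(n+1)^t/\eta\big)^2\big\rceil .
\]
For $\Sigma=[N]$ we have $\kappa=O(d\Lambda_1^2\ln C)$. Each of $L$, $t$ and $\ln(1/\eta)$ is $O(\Lambda_1)$. The zCDP parameter in Theorem~\ref{thm:agg} is therefore $\rho_0=O(C^{-2}\Lambda_1^{-4}\ln C)$. Fix $C$ so that
\begin{equation}\label{eq:rho}
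t^2\rho_0+2t\sqrt{\rho_0\ln(1/\eta)}\le1/2 .
\end{equation}

\noindent\textbf{The decoy algorithm.}
Define $\cB$ on inputs $x\in(\cX\cup\{\bot\})^n$ as follows.
\begin{enumerate}
\item For each $i\in[n]$, draw a list $\xi_i\sim\nu^N$ and a uniform index $z_i\in[N]$, all independently. If $x_i\ne\bot$, overwrite the entry $\xi_i(z_i)$ by $x_i$.
\item Split $[n]$ into $K$ groups of size $M$. For group $k$, let $f_k$ map a vector of indices $(z_i')_i$ to $f\big((\xi_i(z'_i))_i\big)$, where $i$ ranges over the group.
\item Run the algorithm of Theorem~\ref{thm:agg} on $(z_1,\dots,z_n)$. Return a point of $\cN$ nearest to its output $w$.
\end{enumerate}
At the true indices, $f_k$ equals $f$ evaluated on the real records. For $X\sim q^n$, the argument for \eqref{eq:acc} thus gives $\|w-\Pi\mu_q\|\le8\gamma$ with probability at least $7/8$. The point $\Pi\mu_q$ is within $\gamma$ of both $\mu_q$ and $\cN$. Hence
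\begin{equation}\label{eq:accB}
\Pr\big(\|\cB(X)-\mu_q\|>18\gamma\big)\le1/8 .
\end{equation}

For $B\subseteq[n]$, let $x_{-B}$ denote $x$ with the entries in $B$ replaced by $\bot$.

\begin{lemma}\label{lem:typical}
Let $q\in\cQ$. With probability at least $0.99$ over $x\sim q^n$,
\[
\cB(x_{-B})\approx_{1,8\eta}\cB(x_{-B'})\quad\text{for all }B,B'\subseteq[n]\text{ of size at most }t .
\]
\end{lemma}

\begin{proof}
Fix $B$ with $|B|\le t$. Let $\cB_B(x)$ build its lists as $\cB(x)$ does, and then replace the indices $z_i$, $i\in B$, by fresh uniform ones before Step~3.

Given the lists, Step~3 is a fixed $\rho_0$-zCDP algorithm on index vectors. The two index vectors differ in at most $t$ places. Applying \eqref{eq:group} and \eqref{eq:rho}, and averaging over lists and indices, we get for every $x$,
\begin{equation}\label{eq:hyb1}
\cB(x)\approx_{1/2,\eta}\cB_B(x).
\end{equation}

To pass from $\cB_B(x)$ to $\cB(x_{-B})$, undo the overwriting in the lists $i\in B$ one at a time. Consider the step for list $i$, and fix all records except $x_i$. The index supplied for position $i$ is now independent of list $i$. Hence there is a Markov kernel $R$ from $\cX^N$ to $\cN$, not depending on $x_i$, that produces the output from this list.

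Let $R_0$ be the output law when the list is drawn from $\nu^N$. Let $R_{u,y}$ be the output law when, in addition, entry $u$ is set to $y$. The step changes the output law from $\bar R_{x_i}:=\frac1N\sum_uR_{u,x_i}$ to $R_0$.

Let $\xi\sim\nu^N$, and let $O$ be the output of $R$ on $\xi$. Since the entries of $\xi$ are independent, their mutual informations with $O$ satisfy
\[
\sum_{u=1}^N\E_{y\sim\nu}\,{\rm KL}(R_{u,y}\,\|\,R_0)=\sum_{u=1}^NI(\xi(u);O)\le I(\xi;O)\le h .
\]
Convexity and Pinsker's inequality give $\E_{y\sim\nu}\,d_{TV}(\bar R_y,R_0)^2\le h/N$. By Cauchy--Schwarz and \eqref{eq:radius},
\[
\E_{y\sim q}\,d_{TV}(\bar R_y,R_0)\le\sqrt{e^dh/N}.
\]
Summing over the steps, we obtain
\[
\E_{x\sim q^n}\,d_{TV}\big(\cB_B(x),\cB(x_{-B})\big)\le t\sqrt{e^dh/N}\le\frac{\eta}{100(n+1)^t}.
\]

There are at most $(n+1)^t$ sets $B$. By Markov's inequality and a union bound, all these distances are at most $\eta$ with probability at least $0.99$. On that event, \eqref{eq:hyb1} gives $\cB(x)\approx_{1/2,3\eta}\cB(x_{-B})$ for every $B$. Chaining two such relations proves the lemma, since $3(1+e^{1/2})<8$.
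\end{proof}

\noindent\textbf{Privacy on all datasets.}
Call $A\subseteq[n]$ \emph{safe} for $x\in\cX^n$ if $\cB(x_{-B})\approx_{1,8\eta}\cB(x_{-B'})$ for all $B,B'\supseteq A$ of size at most $t$. This property depends only on $x_{-A}$, and it passes to supersets of $A$. The set $[n]$ is always safe.

Let $A(x)$ be the first safe set of minimum size in a fixed order. Suppose that $x,x'$ differ only at position $i$. Then $A(x)\cup\{i\}$ is safe for $x'$. So $|A(x)|$ has sensitivity at most one.

The final algorithm tests whether $|A(x)|+{\rm Lap}(1)\le r/2$. If so, it returns $\cB(x_{-A(x)})$. Otherwise it returns zero. We claim that it is $(3,\delta)$-DP. There are two cases.
\begin{itemize}
\item Suppose that one of $|A(x)|,|A(x')|$ exceeds $r$. Then both are at least $r$. On either input the test passes with probability at most $\frac12e^{-r/2}\le\delta$, so the output laws are within $\delta$ in total variation.
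\item Otherwise, $B=A(x)\cup A(x')\cup\{i\}$ has size at most $t$, and $x_{-B}=x'_{-B}$. By safety,
\[
\cB(x_{-A(x)})\approx_{1,8\eta}\cB(x_{-B})\approx_{1,8\eta}\cB(x'_{-A(x')}).
\]
Since $8(1+e)\eta<\delta$, the outer two laws satisfy $\approx_{2,\delta}$. The test is $(1,0)$-DP, and the claim follows by composition.
\end{itemize}

\noindent\textbf{Accuracy and sample size.}
By Lemma~\ref{lem:typical}, $A(X)=\emptyset$ with probability at least $0.99$. In that case the test fails with probability at most $\delta/2\le0.05$. Together with \eqref{eq:accB}, this shows that the error exceeds $18\gamma$ with probability less than $1/4$.

Finally, take $n'=\lceil20n/\eps\rceil$ records and run the algorithm on $n$ of them, drawn uniformly without replacement. The subsample still has law $q^n$. By amplification by subsampling~\cite{BBG18}, the procedure is $\big(\ln(1+\frac n{n'}(e^3-1)),\delta\big)$-DP, and hence $(\eps,\delta)$-DP. Since
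\[
n=Kbm=O\big(m\sqrt d\,\Lambda_1^5/\gamma^3\big),
\]
the reduction at the start of Section~\ref{sec:finite} proves part (b). \qed

\section{Proofs of auxiliary lemmas (Lemma~\ref{lem:max} and Lemma~\ref{lem:net})}\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Let $\kappa_0=\ln(M|\Sigma|)$. At most $e^{\kappa_0r}$ sequences lie at distance $r$ from $z$. Each variable $\ip g{f(z')-f(z)}$ is a centered Gaussian with variance at most $4$. It exceeds $\sqrt{8r(\kappa_0+u)}$ with probability at most $e^{-r(\kappa_0+u)}$. For $u\ge\ln2$, a union bound gives
\[
\Pr\big(W>8(\kappa_0+u)\big)\le\sum_{r\ge1}e^{-ru}\le2e^{-u}.
\]
Integrating, $\E W\le8(\kappa_0+\ln2+1)\le8\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Suppose that $\mu_{q_1},\dots,\mu_{q_J}$ are pairwise more than $\gamma$ apart. Choose $j\in[J]$ uniformly, and draw $b_0=\lceil8/\gamma^2\rceil$ blocks of $m$ records from $q_j$. By Chebyshev's inequality, the average of $\phi$ over the blocks is within $\gamma/2$ of $\mu_{q_j}$ with probability at least $1/2$. In that event it identifies $j$.

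Jensen's inequality and \eqref{eq:radius} give ${\rm KL}(q_j\|\nu)\le d$. The mutual information between $j$ and the data is therefore at most $b_0md$. Fano's inequality~\cite{Yu97} yields $\ln J\le2(b_0md+\ln2)=h$.

A separated family of maximum size thus exists. By maximality, every $\mu_q$ is within $\gamma$ of it, and we take it as $\cN$.
\end{proof}

\end{document}
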